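# Bounding Interventional Risk Beyond the Certified Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

A certificate of radius $R$ guarantees that a causal model answers like the true system under every intervention that changes at most $R$ variables. We determine what it implies about costlier interventions, for Boolean models with $n$ manipulable variables, one target and a shared graph of bounded in-degree. At in-degree two, the interventional risk at *every* radius is at most $2^{1-R}$, whatever the size and depth of the model. At every fixed in-degree of three or more, a certified radius of $\Theta(n\log\log n/\log n)$ is necessary and sufficient to keep the risk below a small constant at all radii. For a single radius $r$, the radius one must certify jumps at a percolation threshold, from a constant to $\Theta(\min\{r,\ n\log(en/r)/\log n\})$. The lower bound comes from models that repair the damage done by a random intervention while offering no shortcut to a deliberate one.

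## 1 Introduction

Causal models that fit the same observations can respond differently to interventions. Khanzadeh et al. (2026) address this with Interventional Separation Selection (ISS), which experiments until the surviving models agree on all interventions of cost at most $R$. They measure error by *interventional risk*, the fraction of interventions within a given cost on which two models disagree. They call the cost of the cheapest disagreement the *separation cost* and interpret it as a margin.

Their Proposition 1 says that risk is zero below this margin and positive from the margin on. It does not say how large the risk becomes. For small $R$, the certified interventions are a vanishing fraction of all interventions, so we ask:

> *How large a radius must be certified before the risk beyond it is small?*

**Contributions.** We answer this question up to constant factors, with no assumption on the mechanisms or the depth of the graph. Put

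$$\Psi(n,r):=\min\Big\{r,\ \frac{n\ln(en/r)}{\ln n}\Big\}.$$

The table gives the certified radius needed for risk at most $\varepsilon$ at radius $r$. In the last two rows, $\varepsilon$ is a small constant and $r$ is large.

| In-degree | Radius $r$ | Radius to certify |
|---|---|---|
| $2$ | any | at most $\lceil\log_2(2/\varepsilon)\rceil$ |
| $3$ | $r\ge n/3$ | $O(\log(1/\varepsilon))$ |
| $3$ | $r\le(1/3-\delta)n$, fixed $\delta>0$ | $\Theta(\Psi(n,r))$ |
| fixed $d\ge4$ | any | $\Theta(\Psi(n,r))$ |

The maximum of $\Psi$ over $r$ has order $n\log\log n/\log n$. A sublinear certificate therefore always controls the risk, although a typical intervention has cost about $n/3$.

## 2 Related Work

**Generalization across interventions.** Unseen joint interventions can be identified under additive-noise assumptions (Saengkyongam and Silva, 2020) or a postulated factorization (Bravo-Hermsdorff et al., 2023). Acharya et al. (2018) learn and test causal Bayesian networks from few interventions. These methods measure all observable variables, whereas we see one target. Asiaee (2026) certifies agreement under an intervention distribution by sampling from it. Our bounds require no experiment at the radius they concern.

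**Extrapolation from a Hamming ball.** A Boolean function of sensitivity $s$ is determined, among such functions, by a ball of radius $2s$ (Gopalan et al., 2016). Bounded in-degree allows sensitivity linear in $n$, so this gives no sublinear radius here.

**Value injection.** Our queries are the value injection queries of Angluin et al. (2006), and we use their idea of a test path. Test paths fix a number of variables proportional to in-degree times depth (see also Angluin et al., 2008). This is the closest earlier bound we know, and it is linear in $n$ in the worst case. We combine test paths with three-valued propagation (Eichelberger, 1965) and the disjoint-cut argument of Moore and Shannon (1956).

**Noisy networks.** Thresholds in the in-degree are familiar from random Boolean networks (Derrida and Pomeau, 1986) and noisy circuits (Evans and Schulman, 1999). Those results concern decay with time or depth. Ours concern decay with separation cost, which is exponential even at the critical point. Our lower bound uses redundant bundles and expander-based restoration (von Neumann, 1956; Pippenger, 1985), and its repair protocol is in the spirit of rewinding in interactive coding (Schulman, 1996). The new requirement is that repair must not create a cheap separating intervention.

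## 3 Interventional Risk and the Sufficient Radius

**Pairs of perspectives.** There are Boolean variables $X_1,\dots,X_n$ and a target $Y=X_{n+1}$, in topological order on a graph of in-degree at most $d$, where $d\ge2$. A *perspective* is a structural causal model with its exogenous context fixed. It gives each variable $v$ a function $\varphi_v$ of its parents.

A *pair* consists of perspectives $P,P'$ on the same graph, with mechanisms $\varphi_v,\varphi'_v$ and the same observed state. We relabel values so that this state is all zero.

**Queries and cost.** A query is a vector $I\in\{0,1,*\}^n$. It *flips* $v$ if $I_v=1$, *holds* $v$ if $I_v=0$, and leaves $v$ *free* if $I_v=*$. The target is always free, and its value is the answer. Following Khanzadeh et al. with unit weights, the cost is the number of flipped variables.

For an integer $1\le r\le n$, let $\pi_r$ be uniform on the set $\mathcal Q_r$ of queries with cost in $[1,r]$. Then

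$$\mathrm{Risk}_r:=\Pr_{I\sim\pi_r}[P\text{ and }P'\text{ answer }I\text{ differently}].$$

The separation cost $k$ is the least cost of a query with different answers. All risks vanish if $k=\infty$, so the theorems assume that $k$ is finite.

**Definition 1 (Sufficient radius).** $R^*_\varepsilon(n,d,r)$ is the least integer $R\ge0$ such that every pair with $k>R$ has $\mathrm{Risk}_r\le\varepsilon$.

If the truth is among the candidates and ISS certifies radius $R$, each survivor has $k>R$ against the truth (Khanzadeh et al., 2026, Theorem 2). So for candidates on a common graph, certifying radius $R^*_\varepsilon$ guarantees risk at most $\varepsilon$ at radius $r$. Trivially $R^*_\varepsilon\le r$.

**A product approximation.** Put $\rho:=\min\{r/n,1/3\}$ and $\lambda:=(1-\rho)/2$. Under the law $\mu$, variables are independently flipped, held and free with probabilities $\rho,\lambda,\lambda$.

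**Lemma 1 (Comparison).** *For every query, $\pi_r(I)\le3\sqrt r\,\mu(I)$. If $r\ge n/3$, then $\pi_r(I)\le3\mu(I)$.*

A variable with $d$ parents has $d\lambda$ free parents on average. The transition occurs at $d\lambda=1$.

## 4 The Margin Bounds

**Theorem 1 (At or below the threshold).**

*(a) If $d=2$, then $\mathrm{Risk}_r\le2^{2-k}$ for every $r$.*

*(b) If $d=3$ and $r\ge n/3$, then $\mathrm{Risk}_r\le6\,(8/9)^{\lfloor(k-3)/4\rfloor}$.*

*(c) For $n\ge2k$, some pair of in-degree two has separation cost $k$ and $\mathrm{Risk}_n\ge9^{-k}$.*

Parts (a) and (b) cover exactly the cases with $d\lambda\le1$. Counting free paths does not prove them, since a critical branching process dies out only polynomially fast. The exponential decay comes from the side inputs that a path needs in order to carry a disagreement.

**Theorem 2 (Any in-degree).** *If $J:=\lfloor(k-2)/(d-1)\rfloor\ge1$, then*

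$$\mathrm{Risk}_r\le3\sqrt r\,\exp\big(-J\rho^{\,n/J}\big).$$

*In particular, for fixed $d$ and large $n$, the condition $k\ge2+2dn\ln(1/\rho)/\ln n$ implies $\mathrm{Risk}_r\le\exp(-n^{1/3})$.*

A large separation cost need not give the graph small cuts, because its short paths may be unable to carry a signal. The proof instead finds $J$ disjoint cuts that depend on the state. Clamping any one of them at its current values removes the disagreement.

## 5 Self-Repair: Large Risk at Large Separation Cost

**Theorem 3 (Above the threshold).** *For every $\delta>0$ there are $c,r_0>0$ with the following property. If $n\ge r\ge r_0$ and $d\lambda\ge1+\delta$, some pair has $k\ge c\,\Psi(n,r)$ and $\mathrm{Risk}_r\ge c$.*

**Corollary 1 (The sufficient radius).** *Fix $d\ge3$, $\delta>0$ and a sufficiently small $\varepsilon>0$. For large $r$ with $d\lambda\ge1+\delta$, we have $R^*_\varepsilon(n,d,r)=\Theta(\Psi(n,r))$. Moreover,*

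$$\max_r R^*_\varepsilon(n,d,r)=\Theta\Big(\frac{n\log\log n}{\log n}\Big).$$

**Why repair helps.** A strip of width $\Theta(\log n)$ can carry a disagreement through a random query while charging one flip per layer. This gives separation cost of order $n/\log n$. To gain the remaining factor we use thinner strips, which a random query sometimes cuts.

Holding variables at zero erases a suitably encoded message, and the model can detect the erasure. Forging a message requires flips, which are rarer. The difficulty is that an experimenter can cause erasures at no cost, so a model that skips erased segments is cheap to separate. Our model repeats them instead, using shared spare capacity.

**The protocol.** Fix an integer $K\ge1$ and put $G:=5^K$. The symbols are two *bits*, a *blank*, and *ages* $1,\dots,G$. A *lane* consults some earlier lanes and *sends* a symbol. It then *shows* a symbol or $\bot$, and this is what later lanes see. It is *erased* if it shows $\bot$, and *corrupted* if it shows a symbol other than the one sent.

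Round $t=1,\dots,T$ consists of a front lane $F_t$ followed by a spare lane $S_t$. For an age $a$, put $g(a):=2^{\lfloor\log_2a\rfloor+1}-1-a$. Define levels by

$$\mathrm{lev}(F_t):=t,\qquad \mathrm{lev}(S_t):=\begin{cases}t-2g(a)&\text{if }F_t\text{ shows age }a,\\ t&\text{otherwise.}\end{cases}$$

> **Algorithm 1: Transmission with repair.** Lanes with index below $1$ are skipped.
>
> 1. The *sources* $F_1,\dots,F_G$ all send a given bit.
> 2. For $t\ge G$, lane $F_{t+1}$ consults $F_t$.
>    - If it sees a bit, it sends that bit.
>    - If it sees $\bot$ or a blank, it sends age $1$.
>    - If it sees age $a$, it consults $S_t$ only when $g(a)=0$. If this reveals a bit, it sends that bit. Otherwise it sends age $\min\{a+1,G\}$.
> 3. Lane $S_t$ consults $F_t$ and $F_{t-1}$, which determine $l:=\mathrm{lev}(S_t)$ and $\mathrm{lev}(S_{t-1})$. It then consults $F_l,F_{l-1},F_{l-2}$, and also $S_{t-1}$ if $\mathrm{lev}(S_{t-1})\ge l-3$. It sends the first bit it has seen, or a blank if there is none.

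**Proposition 1 (Repair without shortcuts).** *Let $T\ge G$.*

*(a) Whatever the lanes show, each lane consults only lanes whose level is at least its own minus $3$.*

*(b) Suppose no lane is corrupted and any $G$ consecutive rounds contain at most $K$ erased lanes. Then every bit shown is the source bit, and one of the last $G$ front lanes shows it.*

The protocol tolerates $K$ erasures per window with only two lanes per round. We can therefore make each lane thinner by a factor $K\approx\ln(1/\rho)$, which is the factor that Theorem 2 allows.

## 6 Discussion and Conclusion

Separation cost bounds risk quantitatively, and in-degree decides how strongly. At in-degree two, certifying radius $8$ gives risk below $1\%$ at every radius. At in-degree three, the same kind of guarantee needs an almost linear radius. The bounds also limit random validation: at in-degree two, $N$ uniform queries at any radius detect a discrepancy of separation cost $k$ with probability at most $N2^{2-k}$.

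**Limitations.** The results assume Boolean variables, unit costs, a shared graph, and that every non-target variable is manipulable. They concern the uniform risk, under which a constant fraction of the variables is held. The lower bounds are worst-case constructions with large constants and unbounded out-degree. We do not determine the transition window at $d=3$ as $r/n$ approaches $1/3$ from below.

**AI use statement.** This paper was written by an AI system. The proofs have not been machine-checked.

## A Proofs

A variable is *split* by a query if its values in $P$ and $P'$ differ.

### A.1 Proof of Lemma 1

If $r\ge n/3$, then $\mu$ is uniform and $\pi_r=\mu(\cdot\mid\mathcal Q_r)$. A median of $\mathrm{Bin}(n,1/3)$ is at most $\lceil n/3\rceil\le r$. Hence $\mu(\mathcal Q_r)\ge\frac12-(2/3)^n\ge\frac13$ for $n\ge5$. For $n\le4$, the queries of cost one already have mass at least $\frac13$.

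If $r<n/3$, every $I\in\mathcal Q_r$ has $\mu(I)\ge\rho^r\lambda^{n-r}$, and $|\mathcal Q_r|\ge\binom nr2^{n-r}$. The standard Stirling estimate gives

$$\mu(I)/\pi_r(I)\ge\binom nr\rho^r(1-\rho)^{n-r}\ge(8r)^{-1/2}.\qquad\square$$

### A.2 Test paths

A *path* is a sequence $\omega=(v_0,\dots,v_t)$ in which $v_{i+1}$ is a parent of $v_i$. Let $\sigma\in\{0,1\}^{n+1}$. For $i<t$, link $i$ *conducts at $\sigma$* if substituting $\sigma$ for all variables off $\omega$ turns $\varphi_{v_i}$ and $\varphi'_{v_i}$ into the same literal of $X_{v_{i+1}}$.

We call $(\omega,\sigma)$ a *test for $v_0$* if all links conduct and $\varphi_{v_t}(\sigma)\ne\varphi'_{v_t}(\sigma)$. This property depends on $\sigma$ only through the off-path parents of path variables. There are at most $(d-1)t+d$ of these, and all precede $v_0$. Setting them to $\sigma$ splits the whole path. Thus a test for the target gives a separating query.

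Fix a state $x$ and a set $V$ of variables. For a set $B$, let $\mathcal C(B)$ be the cube of states equal to $x$ outside $B$. Put $B_0:=\emptyset$ and

$$B_j:=\{v\in V:\ \varphi_v,\varphi'_v\text{ are not the same constant on }\mathcal C(B_{j-1})\}.$$

By induction, $B_0\subseteq B_1\subseteq\cdots$.

**Lemma 2.** *(a) Every $v\in B_j$ has a test with at most $j$ path variables, all in $B_j$, and with $\sigma\in\mathcal C(B_{j-1})$.*

*(b) Let $x$ be the state of $P$ under $I$. If $I$ intervenes on every variable outside $V$ and every variable of $B_j\setminus B_{j-1}$, then it splits only variables of $B_{j-1}$.*

*Proof.* (a) We use induction on $j$. If $\varphi_v(z)\ne\varphi'_v(z)$ for some $z\in\mathcal C(B_{j-1})$, take $((v),z)$.

Otherwise both mechanisms restrict to the same nonconstant function $f$ on that cube. Let $a\in B_{j-1}$ be the *earliest* variable on which $f$ depends, and let $z$ be a point of the cube at which $f$ is sensitive to $a$. Take the test $(\omega,\sigma)$ for $a$ given by induction, and overwrite $\sigma_u$ by $z_u$ for all $u>a$. It remains a test for $a$, and $\sigma\in\mathcal C(B_{j-1})$.

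Varying the variables of $\omega$ keeps us in this cube, where $f$ ignores all variables before $a$. So $f$ becomes a literal of $X_a$, and prepending $v$ gives the required test.

(b) Proceed in topological order, and let $v\notin B_{j-1}$. If $v$ is intervened on, it is not split. Otherwise $v\in V\setminus B_j$, so both its mechanisms equal one constant on $\mathcal C(B_{j-1})$. By induction, its parents' values in both perspectives are consistent with that cube. $\square$

### A.3 Proof of Theorem 1

For (a) and (b) we may assume $k>d$, since otherwise the bounds are trivial.

**Extracting a test.** Let $I$ separate the pair. Apply Lemma 2 with $x$ the state of $P$, with $V$ the set of free variables, and with $j$ such that $B_j=B_{j-1}$. Part (b) puts the target in $B_j$. Part (a) then gives a test $(\omega,\sigma)$ for the target such that $\omega$ is free and $\sigma$ agrees with $I$ on all intervened variables. Set $\sigma$ to zero on $\omega$, which preserves these properties.

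The *scope* of link $i$ is the set of off-path parents of $v_i$. It has at most $d-1\le2$ elements. A link is *restrictive* if it fails to conduct at some state. If a link conducts at a state, it does so in every initial segment of the path that contains the link. Hence lengthening a path keeps restrictive links restrictive and can only shrink their scopes.

**Scanning the test.** Go through the initial segments of $\omega$ in increasing length. Maintain a set of *inspected* variables, initially empty. Let $\tau$ equal $\sigma$ on inspected variables and zero elsewhere. On each segment, repeat the following steps as long as one applies, always using the first eligible link.

- *Branch:* if a restrictive link has two uninspected variables in its scope, inspect both.
- *Force:* otherwise, if a link fails at $\tau$, inspect the uninspected variable in its scope.

In a force step the link conducts at $\sigma$. It therefore has exactly one uninspected variable, and $\sigma$ equals $1$ there.

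At the end, every link conducts at both $\tau$ and $\sigma$, and each restrictive link has at most one uninspected variable. So all links conduct at every coordinatewise mixture of $\tau$ and $\sigma$. Copying $\sigma$ into $\tau$ on the parents of the last path variable gives a test, and adds at most $d$ ones. Thus $\tau$ ends with at least $k-d$ ones.

The *stopping segment* is the segment during which $\tau$ first has at least $k-d$ ones. Let $O$ consist of the first $k-d$ ones found, with ties broken by index. The stopping segment is free, $O$ is disjoint from it, and no variable of $O$ is held.

Once the values revealed by branch steps are fixed, the scan depends only on the segment read so far. The possible stopping segments then form a prefix-free family, and each determines its set $O$. Kraft's inequality gives

$$\sum d^{-t}\le1\tag{1}$$

over any prefix-free family of paths from the target, where $t$ counts links.

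**(a)** There are no branch steps. Each link forces at most once, so $t\ge|O|=k-2$. Let $D$ be the set flipped by $I\sim\pi_r$. Given $D$, the other variables are independently held or free with probability $\frac12$. The probability that a given stopping segment is free and no variable of its set $O$ is held is therefore

$$2^{-t-|O|}\ \mathbb E\Big[\prod_{i=1}^t\mathbf 1[v_i\notin D]\prod_{u\in O}\big(1+\mathbf 1[u\in D]\big)\Big].$$

Pair each $u\in O$ with a distinct $v_i$, and drop the remaining indicators. The law of $D$ is invariant under swaps within pairs. The average of $\mathbf 1[v_i\notin D](1+\mathbf 1[u\in D])$ and its swapped version is always at most $1$. So the expectation is at most $1$, and (1) gives $\mathrm{Risk}_r\le2^{2-k}$.

**(b)** Work under the uniform law $\mu$, and put $M:=\lfloor(k-3)/4\rfloor$.

Suppose the scan makes at least $M$ branch steps. Then some initial segment has $M$ restrictive links with disjoint scopes. The shortest such segments form a prefix-free family. For each of the $M$ links, fix an assignment to its scope at which it fails. The query cannot impose this assignment, because the link conducts at $\sigma$. These $M$ requirements and the freeness of the segment are independent, so their joint probability is at most $3^{-t}(8/9)^M$. By (1), this case has probability at most $(8/9)^M$.

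Otherwise, the branch outcomes can be padded to one of $4^M$ strings. For each string, a given stopping segment contributes at most $3^{-t}(2/3)^{k-3}$. This case has probability at most $4^M(2/3)^{4M}\le(8/9)^M$. Add the two cases and apply Lemma 1.

**(c)** Take roots $Z_1,\dots,Z_k$. Let $U_1=0$ in $P$ and $U_1=Z_1$ in $P'$. In both, let $U_i=U_{i-1}\wedge Z_i$ for $i\ge2$, and $Y=U_k$. A query separates exactly when it flips every $Z_i$ and leaves every $U_i$ free. $\square$

### A.4 Proof of Theorem 2

Draw $I\sim\mu$ and condition on the state $x$ of $P$. This imposes a separate condition on each $v\le n$: either $I_v=x_v$, or $I_v=*$ and $\varphi_v(x)=x_v$. The coordinates of $I$ therefore remain independent, and each is intervened on with probability at least $\min\{\rho,\lambda\}=\rho$.

Form the sets $B_j$ from $x$, with $V$ the set of all variables. The target is not in $B_J$, since Lemma 2(a) would otherwise give a separating query of cost at most $(d-1)J+1<k$. So the sets $L_j:=B_j\setminus B_{j-1}$, for $j\le J$, are disjoint subsets of $[n]$.

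By Lemma 2(b), the answers agree if some $L_j$ is entirely intervened on. Convexity gives

$$\mu(\text{answers differ}\mid x)\le\prod_{j\le J}\big(1-\rho^{|L_j|}\big)\le\exp\Big(-\sum_{j\le J}\rho^{|L_j|}\Big)\le\exp\big(-J\rho^{n/J}\big).$$

Average over $x$ and apply Lemma 1. Under the last hypothesis of the theorem, $J\ge2n\ln(1/\rho)/\ln n$ for large $n$. Then $J\rho^{n/J}\ge2\sqrt n/\ln n$, which gives the final claim. $\square$

### A.5 Proof of Proposition 1

(a) Lane $F_{t+1}$ consults only lanes of level $t$. For $S_t$ the claim follows from rule 3 and $l\le t$.

(b) Bits are only copied, so all bits shown are correct. Some source shows a bit because $K<G$. Let $F_p$ be the last front lane that shows a bit, and suppose $p\le T-G$.

Lane $F_{p+1}$ sends a bit, so it is erased. Hence one of the $K$ intervals of rounds $(p+5^i,p+5^{i+1}]$, for $0\le i<K$, has no erasure. Write it as $(p+y,p+5y]$.

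Let $F_s$ be the last erased front lane with $s\le p+y$, so $s>p$. The lanes $F_{s+1},\dots,F_{p+5y}$ are not erased and show no bit. They are therefore not sources, and $F_{s+a}$ shows age $a$ throughout this range.

Let $u$ be the power of two in $(y,2y]$. Rounds $s+u,\dots,s+2u$ lie in the erasure-free interval. For $u\le a<2u$,

$$\mathrm{lev}(S_{s+a})=s+3a-4u+2.$$

So each of these spare lanes after the first consults its predecessor. Together they consult every front lane with index in $[s-u,s+2u-1]$, which includes $F_p$. Thus $S_{s+2u-1}$ shows a bit. Since $g(2u-1)=0$, so does $F_{s+2u}$, a contradiction. $\square$

### A.6 Components for Theorem 3

All mechanisms below map the zero input to zero, and roots have mechanism $0$. Under $\mu$, a variable whose mechanism evaluates to $1$ takes the value $1$ with probability at least $\frac12$.

**Lemma 3 (Detectors).** *There is a network of in-degree at most three, with $O(1/\rho)$ variables, whose output is $1$ with $\mu$-probability at least $1/30$. Its output is $0$ unless one of its variables is flipped.*

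*Proof.* Put $y_i:=1.3^i\rho/2$, stopping at the first $i$ with $y_i>1/15$. Layer $i$ has $\lceil C(i+1)/y_i\rceil$ variables, for a large constant $C$. The total size is $O(1/\rho)$. Layer $0$ consists of roots. Each later variable is the OR of three independent uniform choices from the preceding layer.

Suppose a fraction at least $y_{i-1}$ of layer $i-1$ equals $1$. Then the variables of layer $i$ are independently $1$ with probability at least

$$\tfrac12\big(1-(1-y_{i-1})^3\big)\ge1.4\,y_{i-1}=\tfrac{14}{13}y_i.$$

In layer $0$ the probability is $2y_0$. By Chernoff's bound, layer $i$ falls below the fraction $y_i$ with probability $e^{-\Omega(C(i+1))}$. These probabilities sum to at most $\frac12$. A uniform variable of the last layer is thus $1$ with probability at least $1/30$. Fix the wiring and the output by averaging. $\square$

**Pools.** Given a length $\ell$, a *pool* consists of $A\ell$ disjoint detectors, where $A$ is a constant chosen below. It is *lit* if at least $1/60$ of their outputs are $1$. This fails with probability $e^{-\Omega(\ell)}$. Pools have the same mechanisms in both perspectives and no outside parents, so they are never split.

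**Stages.** A *unit* is the AND of four complete ternary OR-trees of constant height $h$, formed with two AND gates. A *stage* $U$ of width $W$ consists of $W$ disjoint units, with outputs $U_1,\dots,U_W$. Each leaf is a variable, and independently draws a uniform index $i\in[W]$ and a uniform detector output $\Lambda$ from a pool. There are four kinds of stage:

| Stage | Mechanism of each leaf |
|---|---|
| $0$-sink | $0$ |
| $1$-sink | $\Lambda$ |
| toll after stage $U$ | $U_i\wedge\Lambda$ |
| switch on a variable $z$ between stages $U^0,U^1$ | $U^z_i$ |

All in-degrees are at most three. A stage is *on* if at least $\alpha W$ outputs are $1$, and *off* if at most $\beta W$ are. We condition each stage's indices on an expansion property specified in the next proof.

**Rails.** Take a branching program with at most $\ell$ nodes whose inputs are earlier variables. Replace each sink by a sink stage, and each other node by a switch between the stages of its two successors. Append $\ell$ successive tolls to the stage of the start node. All stages use one pool. We call the result a *rail*, and its outputs are those of the last toll. It has $O(\ell W)$ variables outside the pool.

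A *source rail* has a program consisting of one sink, whose value may differ between $P$ and $P'$. All other rails have the same mechanisms in both perspectives.

**Lemma 4 (Rails).** *There are positive constants $h,A,\alpha,\beta,b,\rho_0,W_0$, with $\beta\le\alpha/2$ and $\rho_0<1/3$, such that the following holds for $\rho\le\rho_0$ and $W_0\le W\le\ell$.*

*(a) Fix a perspective, the input values, and the values of a lit pool. Take probabilities over the rail's wiring and $\mu$. If the program returns $1$, the last stage is on except with probability $2\ell e^{-bW}$. If it returns $0$, the last stage is off except with probability $2\ell\rho^{bW}$.*

*(b) With probability at least $1-2^{-\ell}$ over the wiring, every query that splits an output flips at least $\ell/2$ variables of the pool.*

*(c) A query that splits an output of a non-source rail splits an input that the program reads during its computation in $P$.*

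*Proof.* (a) Only the tolls and the stages on the actual computation path matter. There are at most $2\ell$ of them. We bound the probability that each is the first to fail.

Suppose the stage is a $1$-sink or its selected predecessor is on. With unconditioned indices, its leaves are independently $1$ with probability at least $\alpha/120$. The iterates of $y\mapsto\frac12(1-(1-y)^3)$ converge to $(3-\sqrt5)/2>\frac13$ from any $y\in(0,1]$. Put $\alpha:=1/648$, and choose $h$ so that each tree is $1$ with probability at least $\frac13$. Each unit is then $1$ with probability at least $3^{-4}/4=2\alpha$. The stage fails to be on with probability at most $e^{-\alpha W/4}$.

The expansion property is that, for each $H\subseteq[W]$ with $|H|\le\beta W$, at most $\beta W/2$ units have an index in $H$ in all four trees. Use $\Pr[\mathrm{Bin}(W,q)\ge t]\le(eWq/t)^t$ and a union bound over $H$. The property fails with probability at most

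$$(e/\beta)^{\beta W}\big(2e\,3^{4h}\beta^3\big)^{\beta W/2}=\big(2e^3\,3^{4h}\beta\big)^{\beta W/2}\le\tfrac12$$

for small $\beta$ and large $W_0$. Conditioning on it at most doubles the preceding failure probability.

Now suppose the stage is a $0$-sink or its selected predecessor is off. By expansion, at most $\beta W/2$ units can output $1$ without containing a flipped variable. If a unit has $\nu$ variables, then more than $\beta W/2$ units contain a flip with probability at most

$$(2e\nu\rho/\beta)^{\beta W/2}\le\rho^{\beta W/4},$$

provided $\rho_0$ is small. A sufficiently small $b$ gives both claims.

(b) A split variable whose two mechanisms agree has a split parent. Tracing backward from a split output gives one split leaf in each toll, and the detector of each such leaf outputs $1$.

Let $\Delta:=4\cdot3^h$ be the number of leaves in a unit. Given the indices, there are at most $W\Delta^\ell$ routes through the tolls, and the detectors along each are independent and uniform. A route meets fewer than $\ell/2$ distinct detectors with probability at most $2^\ell A^{-\ell/2}$. With $A:=64\Delta^2$, the union bound is $W4^{-\ell}\le2^{-\ell}$. Each detector with output $1$ contains a flip.

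(c) Continuing the trace gives a split output at the stage of the start node. At a switch with a split output, either $z$ is split or the selected stage has a split output. The sinks are never split, so the first alternative occurs somewhere on the computation path. $\square$

### A.7 Proof of Theorem 3

Asymptotic notation refers to $r\to\infty$, uniformly in $n\ge r$. We construct a randomly wired pair on at most $n$ variables and pad it with isolated roots. It has a set of *final* variables with two properties, for a constant $\gamma>0$:

1. With probability $1-o(1)$ over the wiring, every query that splits a final variable has cost $\Omega(\Psi)$.
2. With probability $1-o(r^{-1/2})$ over the wiring and $I\sim\mu$, at least a fraction $\gamma$ of the final variables is split.

Let $Y$ copy a uniformly chosen final variable. By Lemma 1, the event in property 2 has probability $1-o(1)$ under $\pi_r$. The expected risk is then at least $\gamma-o(1)$. So some wiring has $k=\Omega(\Psi)$ and risk at least $\gamma/2$, as required.

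**Case 1: $\rho>\rho_0$.** Here $\Psi=O(n/\ln n)$. Since $\lambda\ge1/3$, we may replace $d$ by $\min\{d,4\}$ and $\delta$ by $\min\{\delta,1/3\}$. Put

$$\lambda_0:=(1+\delta)/d\le\lambda,\qquad f(y):=\tfrac12\lambda_0\big(1-(1-2y)^d\big).$$

On $[0,\frac12]$, the map $f$ is increasing and strictly concave, with $f'(0)>1$ and $f(\frac12)<\frac12$. Its iterates from any positive point converge to a fixed point $2\gamma>0$. Choose a constant $h'$ such that $h'$ iterations take $\lambda_0\rho_0\gamma$ above $3\gamma/2$.

Build $\Theta(n/\ln n)$ layers, each with $W=\lceil4\gamma^{-2}\ln n\rceil$ complete $d$-ary parity trees of height $h'$. Every leaf has a private root variable $Z$. In the first layer, a leaf computes $0$ in $P$ and $Z$ in $P'$. In later layers, it computes the AND of $Z$ and the output of an independently chosen uniform tree of the preceding layer. The final variables are the last layer's outputs.

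Tracing a split final variable backward finds a flipped $Z$ in every layer. This proves property 1.

If a fraction at least $\gamma$ of a layer's outputs is split, the next layer's leaves are independently split with a common probability in $[\lambda_0\rho_0\gamma,\frac12]$. The same holds for the first layer's leaves. A parity variable is split exactly when it is free and has an odd number of split parents. So the tree outputs are independently split with probability at least $3\gamma/2$. By Hoeffding's inequality, the split fraction drops below $\gamma$ with probability at most $e^{-\gamma^2W/2}\le n^{-2}$ per layer. This proves property 2.

**Case 2: $\rho\le\min\{\rho_0,1/\ln n\}$.** Use one source rail, with sink $0$ in $P$ and $1$ in $P'$, and let its outputs be final. Take $\ell=\lfloor c_1r\rfloor$ and $W=\lceil(2/b)\ln r\rceil$. The size is $O(\ell\ln n+\ell/\rho)$, which is at most $n$ for a small constant $c_1$.

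Lemma 4(b) gives property 1. By Lemma 4(a), the last stage is off in $P$ and on in $P'$ except with probability $O(1/r)$. This gives property 2 with $\gamma=\alpha/2$.

**Case 3: $1/\ln n<\rho\le\rho_0$.** We implement Algorithm 1 with $K:=\lceil\ln(1/\rho)\rceil\le\ln\ln n+1$. The source bit is $0$ in $P$ and $1$ in $P'$.

*Encoding.* Assign each symbol $a$ a set $E_a\subseteq[m]$, where $m=\Theta(K)$, such that $|E_a\setminus E_{a'}|\ge m/5$ for all $a\ne a'$. Uniform random sets work, by Hoeffding's inequality and a union bound over the $O(25^K)$ pairs.

A lane consists of $m$ rails with a common pool that no other lane uses. Their width is

$$W:=\lceil C_1\ln n/(Km)\rceil$$

for a large constant $C_1$. The program of rail $i$ runs the lane's rule and returns $\mathbf 1[i\in E_a]$, where $a$ is the symbol sent. It reads only outputs of lanes that the rule consults. The sources use source rails.

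The lane shows $a$ if the set of its rails whose last stage is on differs from $E_a$ in at most $m/20$ places. At most one symbol qualifies. If none does, the lane shows $\bot$.

Add a final rail of width $\lceil(2/b)\ln n\rceil$ with its own pool. Its program returns the first bit shown by the last $G$ front lanes, or $0$ if there is none. Its outputs are the final variables.

*Size.* A program can decode a lane with $O(2^mmW^2)$ nodes, by counting the ones in each rail and remembering which rails were on. Each rule consults at most six lanes, and $G$ and $2^m$ are $(\ln n)^{O(1)}$. So $\ell:=\lceil\ln^{C_2}n\rceil$ bounds all program sizes and widths, for a constant $C_2\ge2$.

A lane and its pool have $O(\ell(\ln n/K+1/\rho))$ variables. We can therefore choose $T\ge4G$ with

$$T\ell=\Theta\Big(\frac n{\ln n/K+1/\rho}\Big)=\Theta(\Psi).$$

*Property 1.* With probability at least $1-n2^{-\ell}=1-o(1)$, all rails satisfy Lemma 4(b). Take any query that splits a final variable, and compute levels from the state of $P$. Call a lane split if one of its rails has a split output.

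By Lemma 4(c), one of the last $G$ front lanes is split, and every split lane other than a source consults an earlier split lane. This gives a chain of distinct split lanes from a level above $T-G$ to a level at most $G$. By Proposition 1(a), the chain has at least $(T-2G)/3$ members. Each has at least $\ell/2$ flips in its own pool, so the cost is $\Omega(T\ell)=\Omega(\Psi)$.

*Property 2.* Consider either perspective. All pools are lit except with probability $ne^{-\Omega(\ell)}$. Condition on the values of the pools, all lit, and on everything preceding a given lane. The rails of this lane are then independent.

Since $W/\ln\ell\to\infty$, Lemma 4(a) bounds each rail's failure probability by $e^{-bW/2}$, and by $\rho^{bW/2}$ if it should be off. An erasure needs more than $m/20$ failed rails. A corruption needs at least $m/5-m/20$ failures among rails that should be off. Using $\ln(1/\rho)\ge K/2$, for large $C_1$ we get

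$$\Pr[\text{erased}]\le2^me^{-bWm/40}\le n^{-4/K},\qquad \Pr[\text{corrupted}]\le2^m\rho^{\,bWm/40}\le n^{-4}.$$

These bounds hold conditionally on the past. Hence some $G$ consecutive rounds contain more than $K$ erasures with probability at most

$$n(2G)^{K+1}n^{-4}=n^{-3+o(1)}.$$

Some lane is corrupted with probability at most $n^{-3}$. Outside these events, Proposition 1(b) shows that the final program returns the source bit. The final rail then fails with probability at most $2\ell n^{-2}$.

A union bound over the two perspectives shows that the final stage is off in $P$ and on in $P'$ except with probability $O(1/n)$. This is property 2 with $\gamma=\alpha/2$. $\square$

### A.8 Proof of Corollary 1

We have $R^*_\varepsilon\le r$ and $\ln(1/\rho)=\Theta(\ln(en/r))$. So Theorem 2 gives $R^*_\varepsilon=O(\Psi)$ for all $r$ once $n$ is large. For $\varepsilon<c$, Theorem 3 gives the matching lower bound.

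Put $r_1:=\lceil n\ln\ln n/\ln n\rceil$. If $r\le r_1$, then $\Psi\le r_1$. If $r>r_1$, then $\ln(en/r)\le1+\ln\ln n$, so again $\Psi=O(r_1)$. At $r=r_1$ we have $\Psi=\Theta(r_1)$ and $d\lambda\ge3/2-o(1)$, so Theorem 3 applies there. $\square$
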